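# The Computational Price of Exchangeability for Predictive Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive rule is exchangeable when the likelihood it assigns to a sample does not depend on the order of the sample. Every Bayesian posterior predictive has this property, and it has remained open whether a tractable general-purpose learner can be built to have it. Under standard cryptographic assumptions, we show that it cannot. Our main tool is an inequality showing that any rule with small excess log-loss and small order dependence is automatically an agnostic learner. Consequently, no polynomial-time Bayesian predictor, whatever its prior, learns conjunctions or halfspaces with random label noise in log-loss, although both classes are efficiently learnable. We then determine how much exchangeability is affordable. Any learner can be converted into one whose next $r$ observations are exactly exchangeable given the context. The additive cost in log-loss is $r$ up to logarithmic factors, and this is optimal. In particular, every learner can be made an exact martingale at polylogarithmic additive cost.

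## 1 Introduction

A *predictive rule* maps a context of labelled examples and a new covariate to a distribution over the next label. Bayesian rules are exchangeable: the product of their successive predictions is the same for every ordering of the data. This property links a sequence of predictions to a posterior, and so allows epistemic uncertainty to be read from predictions alone.

Prior-data fitted networks (PFNs) are trained to imitate such rules (Müller et al., 2022). Mittal et al. (2025) showed that the attention masks proposed to enforce exchangeability do not guarantee it, and called for new architectures. Autoregressive neural processes give it up in return for expressiveness (Bruinsma et al., 2023). Martingale posteriors require a weaker property (Fong et al., 2023), which many learning algorithms still violate (Falck et al., 2024; Battiston and Cappello, 2025). These works leave open a question that does not depend on the architecture:

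*Can everything that is efficiently learnable be learned by an efficient exchangeable rule? If not, how much exchangeability can be kept?*

An example shows the obstacle. In the **hinted source**, labels are a pseudorandom function of the covariate, but an occasional example reveals one bit of the secret key. A learner collects the key and then predicts perfectly. An exchangeable rule must assign the same likelihood to the sample when all the hints are moved to the end. To match the learner, it would have to predict pseudorandom labels before seeing any part of the key.

**Natural classes.** Random label noise has the same effect as a hint. A noisy sample contains a small subsample with any prescribed labelling law. Moving that subsample to the front forces an exchangeable rule to learn under arbitrary misspecification.

**Contributions.**

- **Exchangeable learners are agnostic learners** (Theorem 5.1). The inequality needs no prior and allows approximate exchangeability.
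- **Impossibility for every prior and architecture.** Efficient exchangeable rules cannot learn noisy conjunctions or halfspaces (Theorem 5.3). On the hinted source they do essentially no better than a fair coin (Theorem 5.4).
- **A nearly optimal conversion.** Exact exchangeability of the next $r$ observations costs $r$ nats up to logarithmic factors (Theorem 5.5 and Corollary 5.6).
- **A threshold for rules that ignore context order,** as PFNs do. At context length $t$, an exchangeability defect of order $1/t$ is attainable for every learner. Any polynomially faster decay is subject to the same impossibility results as exact exchangeability (Theorem 5.8).

**Outline.** Section 2 gives definitions and Section 3 reviews earlier work. Section 4 explains the two main arguments informally. Section 5 states the theorems, which are proved in the appendices.

## 2 Background

**Predictive rules.** Examples are pairs $z=(x,y)\in\mathcal X\times\mathcal Y$, with $2\le K=|\mathcal Y|<\infty$. Unsupervised prediction is the case where $\mathcal X$ is a singleton. A rule $M$ has likelihood and log-loss

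$$
M(z_{1:n})=\prod_{t=1}^n M(y_t\mid x_t,z_{1:t-1}),\qquad L_M(z_{1:n})=-\log M(z_{1:n}).
$$

A *kernel* is a conditional law $p(y\mid x)$, also written $p(z)$. For $Z_1,\dots,Z_t,(X,Y)$ i.i.d. from $Q$, put

$$
e_t(M;Q,p)=\mathbb E\log\frac{p(Y\mid X)}{M(Y\mid X,Z_{1:t})}.
$$

The **redundancy** of $M$ on a source $P$ with kernel $p$ is

$$
R_n(M;P)=\sum_{t<n}e_t(M;P,p).
$$

Each term is an expected Kullback–Leibler divergence, so $R_n$ is nondecreasing. Learning to accuracy $\varepsilon$ means $R_n\le\varepsilon n$.

**Exchangeability and its relaxations.** The **order gap** $G_n(M)$ is the least $g\in[0,\infty]$ such that

$$
L_M(z_{\sigma(1)},\dots,z_{\sigma(n)})\le L_M(z_{1:n})+g
$$

for all samples and permutations $\sigma$. The rule is *exchangeable* if $G_n=0$ for all $n$. The posterior predictive of any prior on kernels is exchangeable.

A rule is **context-symmetric** if its predictions ignore the order of the context. It is **$r$-exchangeable up to horizon $N$** if $M(z_{1:n})$ is symmetric in $z_{t+1:n}$ whenever $n\le\min(t+r,N)$. For positive rules, exchangeability is equivalent to context symmetry together with 2-exchangeability (Fortini et al., 2000).

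Summing the 2-exchangeability identity over one label gives the **martingale property**:

$$
\sum_{y'}M(y'\mid x',z_{1:t})\,M\bigl(y\mid x,z_{1:t},(x',y')\bigr)=M(y\mid x,z_{1:t})\qquad\text{for all }x',x,y.
$$

**Efficiency.** Lower bounds concern binary labels and families $(M_d)$ indexed by the input size. A family is **simulable** if, for each fixed $\xi>0$, a randomised algorithm approximates $M_d(1\mid x,z_{1:t})$ with expected absolute error at most $\xi$, on every input, in time polynomial in $d$ and $t$. This includes exact evaluation and approximate sampling of the next label. To cover networks with arbitrary trained weights, read "algorithm" as "circuit family" here and in the assumptions below.

**Hardness assumptions.** Each lower bound uses one of the following.

**(A1)** One-way functions exist. There is then a polynomial-time family $F_s:\{0,1\}^d\to\{0,1\}$, $s\in\{0,1\}^d$, such that for uniform $s$ every polynomial-time oracle algorithm distinguishes $F_s$ from a random function with advantage $o(1)$ (Goldreich et al., 1986; Håstad et al., 1999).

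**(A2)** Local pseudorandom generators of every polynomial stretch exist, in the form assumed by Daniely and Vardi (2021). For every integer $a\ge1$ there are $k$ and $\Phi:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform seed $s\in\{0,1\}^v$ and $v^{a+1}$ independent uniform ordered $k$-tuples of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the bits $\Phi(s_{i_1},\dots,s_{i_k})$ from uniform bits with advantage above $1/3$.

**(A3)** For no constants $\delta,\gamma>0$ does a polynomial-time algorithm find, with high probability, a classifier of error at most $1/2-\gamma$ whenever some halfspace has error at most $\delta$. Tiegel (2023) derives this from the subexponential hardness of worst-case lattice problems.

## 3 Related Work

Bayesian inference is hard for suitably chosen models (Cooper, 1990; Gupta et al., 2024). Those results fix the prior, and leave open whether another prior could learn the same sources tractably. Our lower bounds cover all priors, and also rules that have no prior.

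A mixture competes on every sequence with each hypothesis to which it gives enough mass (Cesa-Bianchi and Lugosi, 2006). Theorem 5.1 obtains a comparable conclusion from predictive performance alone, with no prior-mass condition. The general realisable-to-agnostic reduction of Hopkins et al. (2022) enumerates labellings and takes exponential time.

Conflicts between tractability and ideal reasoning appear in decision theory (Camara, 2022) and in the dependence of bounded observers on factorisation order (Finzi et al., 2026). Planting helpful information beside a pseudorandom function is a familiar way to separate learning models (e.g. Blum, 1994). Our encoding of generator outputs as examples follows Daniely and Vardi (2021).

Martingale rules correspond to conditionally identically distributed sequences (Berti et al., 2004). The usual constructions are specific recursions (Hahn et al., 2018; Fortini and Petrone, 2020; Fong et al., 2023). Battiston and Cappello (2025) admit more algorithms by weakening the martingale condition. Nagler and Rügamer (2025) initialise a martingale recursion with a PFN, which is not consulted again. Our conversion keeps the exact condition while following an arbitrary learner as data accumulate.

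The conversion uses frozen predictors and switching, as in van Erven et al. (2012) and Mourtada and Maillard (2017). The additional ingredient is a signed correction that hides each switch for $r-1$ observations. For context-symmetric rules we use the stability of subbagging (Elisseeff et al., 2005) and the one-way flow of information found in cut models (Plummer, 2015).

## 4 Methodology

**Reordering.** Write the source as $P=\alpha Q+(1-\alpha)P'$ and move the examples from $Q$ to the front. An exchangeable rule has the same total loss as before. It could offset a poor performance on $Q$ only by outperforming the kernel $p$ on $P'$. But $P'$ is within divergence $O(\alpha^2)$ of $P$, so it can save only $O(\alpha^2n)$ there. Spread over the $\alpha n$ examples from $Q$, this is $O(\alpha)$ per example. The rule must therefore do nearly as well as $p$ on $Q$.

**Hidden switches.** To follow a learner, we periodically add its current hypothesis to a mixture. This breaks exchangeability, because observations just before and just after the addition are treated differently. We therefore expand the new hypothesis's likelihood around that of its predecessor and subtract all terms of degree below $r$. The remainder vanishes for $r-1$ steps. The subtracted terms grow only polynomially relative to the predecessor's likelihood, so a small initial weight keeps the total positive.

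## 5 The Price of Exchangeability

### 5.1 Exchangeable learners are agnostic learners

**Theorem 5.1.** *Let $P$ have kernel $p$, let $Q\le BP$, and let $\alpha\in(0,1)$ satisfy $\alpha\le1/B$. With $J\sim\mathrm{Bin}(n,\alpha)$, define $T\in\{0,\dots,n-1\}$ by $\mathbb P(T=t)=\mathbb P(J>t)/(\alpha n)$. Every rule $M$ satisfies*

$$
\mathbb E\,e_T(M;Q,p)\le\frac{R_n(M;P)+G_n(M)}{\alpha n}+\alpha B.
$$

Fix a rational noise rate $\eta\in(0,1/2)$. For a classifier $c$, let $p_c$ give probability $1-\eta$ to the label $c(x)$. Let $P_{D,c}$ be the source with covariate law $D$ and kernel $p_c$.

**Corollary 5.2.** *Fix an integer $a\ge1$ and a rational $\gamma\in(0,1]$, and put $\varepsilon=(\eta\gamma/4)^2$ and $n=d^a$. For every simulable family there is a polynomial-time predictor $\hat g$, using at most $n$ examples and taking values in $[\gamma/6,1-\gamma/6]$, with the following property. If*

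$$
R_n(M_d;P_{D,c})+G_n(M_d)\le\varepsilon n,
$$

*then, when $\hat g$ is trained and tested on any $Q$ with covariate law $D$,*

$$
\mathbb E[-\log\hat g(Y\mid X)]\le\mathbb E[-\log p_c(Y\mid X)]+\gamma.
$$

### 5.2 Impossibility results

Noisy conjunctions and noisy halfspaces are efficiently PAC learnable (Angluin and Laird, 1988; Blum et al., 1998). Predicting with $p_{\hat c}$ has excess log-loss at most $\log(1/\eta)\,\mathbb P(\hat c(X)\ne c(X))$. Efficient rules therefore attain $R_n\le\varepsilon n$ for all $n\ge\mathrm{poly}(d,1/\varepsilon)$. No simulable exchangeable rule does so.

**Theorem 5.3.**

*(i) Assume (A2). For every integer $a\ge1$ there are $\varepsilon>0$ and efficiently samplable laws $D_d$ on $\{0,1\}^d$ such that every simulable family satisfies*

$$
\max_{c\text{ a conjunction}}R_n(M_d;P_{D_d,c})+G_n(M_d)>\varepsilon n,\qquad n=d^a,
$$

*for infinitely many $d$.*

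*(ii) Assume (A3). The same conclusion holds with a supremum over halfspaces $c$ and covariate laws $D$, and with $\varepsilon$ depending only on $\eta$.*

For a rule that does learn, the theorem says that some reordering changes the likelihood by a factor $e^{\Omega(n)}$.

The hinted source gives the largest possible separation. Under $P_s$, with probability $1/d$ the covariate is a uniform index $i\le d$ and the label is $s_i$. Otherwise the covariate is a uniform $x\in\{0,1\}^d$ and the label is $F_s(x)$.

**Theorem 5.4.** *Assume (A1). A polynomial-time rule $A$ has $R_n(A;P_s)\le d^2(1+\log d)$ for all $n$ and $s$. For every integer $a\ge1$, every simulable family has*

$$
\max_sR_n(M_d;P_s)+G_n(M_d)\ge(\log2-o(1))\,n,\qquad n=d^a.
$$

### 5.3 Exchangeability within a window

The remaining constructions are unconditional. Below, $C$ is an absolute constant.

**Theorem 5.5.** *Let $A$ be any rule. Fix integers $N\ge r\ge2$ and $\ell\ge1$, and a rational $\zeta\in(0,1/2]$. There is a rule $W$ with the following properties.*

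*(i) It is $r$-exchangeable up to horizon $N$.*

*(ii) For every source $P$ and $1\le n\le N$,*

$$
R_n(W;P)\le\Bigl(1+\frac1\ell\Bigr)R_n(A;P)+C\ell\log(2n)\Bigl(r\log(NK)+\log\frac1\zeta\Bigr).
$$

*(iii) For every context there is a finitely supported prior on kernels whose law for all remaining labels up to time $N$ is within total variation $2\zeta$ of that of $W$, for any future covariates.*

*(iv) At context length $t$, a prediction is computed exactly from $O((t+1)^2)$ values of $A$. If these are rational, the time is polynomial in $t$, $r$ and the bit lengths of these values and of $N,K,\ell,\zeta$.*

The horizon and $1/\zeta$ may both be exponentially large. By (iii), sampled continuations of a fixed context look Bayesian even when the rule has linear order gap.

**Corollary 5.6.** *Assume (A1). Let $r=d^a$ with $a\ge3$ an integer, and let $N\ge r$ be polynomial in $d$. On the hinted sources, every simulable $r$-exchangeable family has worst-case redundancy $R_N\ge(\log2-o(1))r$. Some polynomial-time $r$-exchangeable family has $R_N=O(r\log^2d)$.*

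The cost is purely computational, since the uniform prior on keys has redundancy at most $d\log2$. For $r=2$, no horizon is needed.

**Theorem 5.7.** *Every rule $A$ can be converted, with polynomial overhead, into a rule $W$ that is 2-exchangeable at all times, and hence an exact martingale. For every $P$ and $n\ge1$,*

$$
R_n(W;P)\le2R_n(A;P)+C\log(2n)\log(2nK).
$$

### 5.4 Context-symmetric rules

The **swap defect** $\kappa_t(M)$ is the least $\kappa$ such that $L_M(z_{1:t},z',z)\le L_M(z_{1:t},z,z')+\kappa$ for all arguments. Labels are binary in this subsection.

**Theorem 5.8.**

*(i) Every context-symmetric rule satisfies $G_n\le\sum_{j=1}^{n-1}j\,\kappa_{j-1}$.*

*(ii) For every rule $A$, integer $m\ge1$ and $\varepsilon\in(0,1/2]$, there is a context-symmetric rule $S$ with*

$$
\kappa_t(S)\le\frac{4m}{\varepsilon(t+1)}.
$$

*If $R_m(A;P)\le\varepsilon m$, then $R_n(S;P)\le m\log2+3\varepsilon n$ for all $n$. The rule $S$ is simulable when $A$ is.*

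Suppose that $\kappa_t\le\mathrm{poly}(d)\,(t+1)^{-1-\beta}$ for some $\beta\in(0,1)$. Then (i) gives $G_n\le\mathrm{poly}(d)\,n^{1-\beta}$, which is $o(n)$ at $n=d^a$ for large $a$. Theorems 5.3 and 5.4 then bound the redundancy itself. The exponent $1$ in (ii) is therefore optimal.

Mittal et al. (2025) single out context symmetry and the martingale property as necessary conditions for exchangeability. With independent randomisation of the examples, both can be had together.

**Proposition 5.9.** *Append to each covariate an independent tag $\omega\in\{0,1,\bot\}$, equal to each of $0$ and $1$ with probability $q>0$. Take $S$ from Theorem 5.8, and let $0<\tau\le\varepsilon^2/(12N)$. There is a context-symmetric rule $V$ that is an exact martingale up to horizon $N$ and satisfies*

$$
R_n(V;P)\le2qn\log(1/\tau)+(m/q)\log2+5\varepsilon n,\qquad n\le N,
$$

*whenever $R_m(A;P)\le\varepsilon m$. Each prediction can be approximated within $6\tau N$ using at most one value of $S$.*

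For large $d$, the choices $\tau=2^{-d}$, $N=\lfloor2^{d/2}\rfloor$ and $q=\varepsilon/d$ preserve simulability and give $R_n\le7\varepsilon n+md/\varepsilon$. Tags do not help exchangeable rules, because our reductions can draw the tags themselves.

## 6 Conclusion

**Summary.** Efficient exchangeable prediction is strictly weaker than efficient learning, already for noisy conjunctions. Context symmetry and the martingale property preserve efficient learnability. Exchangeability of the next $r$ observations costs $r$ nats up to logarithmic factors.

**Limitations.** The lower bounds are conditional and concern log-loss. They require simulation on misspecified contexts, so they do not prevent a network from approximating Bayes on contexts typical of its prior. Priors that also model the covariates are covered when they learn the joint law (Remark B.1). The conversions preserve predictive performance, but we do not prove that their credible sets have frequentist coverage.

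**Outlook.** It remains to remove the horizon from Theorem 5.5 for $r>2$, and to close the logarithmic gap in Corollary 5.6. A converse to Corollary 5.2 would characterise efficient Bayesian learning in terms of agnostic learning.

## Appendix A: Proof preliminaries

Let $0<\tau\le1/2$, so that $-\log(1-\tau)\le2\tau$.

**Lemma A.1 (clipping).** *Let $g$ be a distribution on $\{0,1\}$. Estimate $g(1)$ with expected absolute error at most $\tau^2$, and clip the estimate to $[\tau,1-\tau]$ to obtain $\hat g$. Then $\mathbb E[-\log\hat g(y)]\le-\log g(y)+3\tau$ for both labels.*

*Proof.* The clipped version of $g$ is at least $(1-\tau)g$, which costs at most $2\tau$. Clipping is 1-Lipschitz and the logarithm is $1/\tau$-Lipschitz on $[\tau,1]$, so estimation costs at most $\tau$. ∎

**Lemma A.2 (averaging).** *If $h=(1-\tau)\frac1m\sum_{i=1}^m g_i+\tau/K$ for kernels $g_i$, then*

$$
\mathbb E_P\log\frac ph\le\frac1m\sum_{i=1}^m\mathbb E_P\log\frac p{g_i}+2\tau.
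$$

*Proof.* Discard $\tau/K$ and apply Jensen's inequality. ∎

The reductions sample rational probabilities and evaluate bounded logarithms. Both can be done with exponentially small error, which we suppress.

## Appendix B: Proofs

### B.1 Proof of Theorem 5.1

Assume that $R_n+G_n<\infty$. Since $\alpha B\le1$, the measure $P'=(P-\alpha Q)/(1-\alpha)$ is a probability law. Call its kernel $p'$. The function $-\log p$ is integrable under $P$, and hence under $Q$ and $P'$.

Generate $n$ examples from $P$ by tossing independent $\alpha$-coins and drawing from $Q$ on heads and from $P'$ on tails. Let $\tilde Z_{1:n}$ list the $J$ examples from $Q$ first, preserving the order within each group. Given $J$, this is an i.i.d. sample from $Q$ followed by an independent i.i.d. sample from $P'$. The loss of $p$ does not depend on order, so

$$
R_n+G_n\ge\sum_{t<n}\mathbb P(J>t)\,e_t(M;Q,p)+\mathbb E\sum_{t=J+1}^n\log\frac{p(\tilde Z_t)}{M(\tilde Y_t\mid\tilde X_t,\tilde Z_{1:t-1})}.\tag{1}
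$$

The first sum equals $\alpha n\,\mathbb E e_T(M;Q,p)$.

For any kernel $g$, nonnegativity and the chain rule for divergence give

$$
\mathbb E_{P'}\log\frac pg=\mathbb E_{P'}\log\frac{p'}g-\mathbb E_{P'}\log\frac{p'}p\ge-\mathrm{KL}(P'\|P).
$$

Apply this conditionally on $J$ and the past. The second term of (1) is then at least $-(1-\alpha)n\,\mathrm{KL}(P'\|P)$.

Finally, $\chi^2(Q\|P)\le B-1\le B(1-\alpha)$, so

$$
(1-\alpha)\mathrm{KL}(P'\|P)\le(1-\alpha)\chi^2(P'\|P)=\frac{\alpha^2}{1-\alpha}\chi^2(Q\|P)\le\alpha^2B.
$$

Substitute into (1) and divide by $\alpha n$. ∎

### B.2 Proof of Corollary 5.2

Since $p_c\ge\eta$, every $Q$ with covariate law $D$ satisfies $Q\le P_{D,c}/\eta$. Theorem 5.1 with $\alpha=\eta\gamma/4$ gives

$$
\mathbb E e_T(M_d;Q,p_c)\le\alpha+\alpha/\eta\le\gamma/2.
$$

The predictor draws $T$, takes $T$ examples as context, and runs the clipped simulator with $\tau=\gamma/6$. This procedure depends on neither $c$ nor $Q$. By Lemma A.1, simulation adds at most $\gamma/2$. ∎

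### B.3 Proof of Theorem 5.3

**Part (i).** Take $k$ and $\Phi$ from (A2). The predicate is not identically zero, so fix $\pi\in\{0,1\}^k$ with $\Phi(\pi)=1$. Choose an integer $b$ with $2^{-b}\le\eta$ and a rational $\gamma\in(0,1]$ with

$$
4\gamma\le4^{-bk}\log\frac{1-\eta}{\eta}.
$$

Put $\varepsilon=(\eta\gamma/4)^2$. It suffices to consider dimensions $d=bkv$.

We form one example from $b$ tuples $(i_{e,1},\dots,i_{e,k})$, $e\le b$, and their challenge bits $o_1,\dots,o_b$. Set

$$
x_{e,j,i}=\mathbf 1\{i_{e,j}=i\},\qquad y=(o_1\wedge\dots\wedge o_b)\vee\nu,
$$

where $\nu$ is an independent Bernoulli variable of mean $(\eta-2^{-b})/(1-2^{-b})$. Let $D_d$ be the law of $x$.

If the challenge bits are uniform, $y$ is Bernoulli$(\eta)$ and independent of $x$. Call this kernel $p_0$.

If they come from a seed $s$, then given $s$ the examples are i.i.d. from a law $Q_s$ with covariate law $D_d$. Define

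$$
c_s(x)=\bigwedge_{e,j,i:\ s_i\ne\pi_j}\neg x_{e,j,i}.
$$

This conjunction holds exactly when all $b$ tuples read the pattern $\pi$ in $s$. In that case $y=1$.

With probability $1-o(1)$, the seed has at least $v/3$ zeros and $v/3$ ones. For such a seed and $v\ge12k$, each successive index matches its required bit with conditional probability at least $1/4$. Since $p_{c_s}=p_0$ where $c_s=0$,

$$
\mathbb E_{Q_s}\log\frac{p_{c_s}}{p_0}=D_d(c_s=1)\log\frac{1-\eta}\eta\ge4\gamma.\tag{2}
$$

Suppose that the claimed bound fails for all large $d$. Train the predictor of Corollary 5.2 and evaluate

$$
\Xi=\log\frac{\hat g(Y\mid X)}{p_0(Y)}
$$

on one further example. For uniform challenge bits, $\mathbb E\Xi\le0$. For each seed as above, (2) and Corollary 5.2 give $\mathbb E[\Xi\mid s]\ge3\gamma$.

The statistic $\Xi$ is bounded by a constant. Average a sufficiently large constant number of independent copies and compare the result with $3\gamma/2$. By Hoeffding's inequality, this distinguishes the two cases with advantage at least $4/5-o(1)$. It uses $O(d^a)=O(v^a)$ challenge bits, fewer than $v^{a+1}$ for large $v$. This contradicts (A2).

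**Part (ii).** Choose small rational $\delta,\gamma>0$, depending only on $\eta$, such that $(1-\eta)\eta^\delta e^{-\gamma}>1/2$. Put $\varepsilon=(\eta\gamma/4)^2$, and suppose that the bound fails for all large $d$. If a halfspace has error at most $\delta$ under $Q$, Corollary 5.2 gives

$$
\mathbb E[-\log\hat g(Y\mid X)]\le-\log(1-\eta)+\delta\log(1/\eta)+\gamma.
$$

By Jensen's inequality, a label drawn from $\hat g$ is correct with probability at least $(1-\eta)\eta^\delta e^{-\gamma}$. Fixing the training sample and random bits gives an efficiently evaluable classifier whose expected error is a constant below $1/2$. Repetition and validation produce such a classifier with high probability, contradicting (A3). ∎

**Remark B.1.** A prior on the joint law of $(X,Y)$ gives a rule on pairs. For finite $\mathcal X$, apply Theorem 5.1 with the pair as the label. In Corollary 5.2, $Q$ and $P_{D,c}$ have the same covariate law. The covariate part of $e_T$ is therefore nonnegative and can be discarded. Thus Theorem 5.3(i) holds with redundancy and order gap measured on pairs, even if only the label predictions are simulable.

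### B.4 Proof of Theorem 5.4

Let $A$ predict with a fair coin until it has seen every key bit, and predict exactly thereafter. The expected waiting time is $d^2\sum_{i\le d}1/i\le d^2(1+\log d)$. This gives the upper bound.

For the lower bound, use (1) with $\alpha=1-1/d$ and with $Q_s$ the law of an example that is not a hint. The true kernel $p_s$ has zero loss, so the second term of (1) is nonnegative. Hence

$$
R_n(M_d;P_s)+G_n(M_d)\ge\alpha n\,\mathbb E e_T(M_d;Q_s,p_s).\tag{3}
$$

Fix a rational $\tau\in(0,1/2]$. Given an oracle, draw $T$ and query the oracle at $T+1$ uniform points. Use the first $T$ answers as context and record the clipped simulator's loss on the last.

For a random function, the last label is an independent fair bit unless its covariate has already appeared. The expected loss is then at least $(1-n2^{-d})\log2$. The loss lies in $[0,\log(1/\tau)]$, so accepting with probability proportional to it is an efficient test. By (A1), the expected loss for $F_s$ with uniform $s$ is at least $\log2-o(1)$.

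Lemma A.1 now gives

$$
\mathbb E_s\mathbb E e_T(M_d;Q_s,p_s)\ge\log2-3\tau-o(1).
$$

Average (3) over $s$, let $d\to\infty$, and then let $\tau\to0$. ∎

### B.5 Proof of Theorem 5.5 and Corollary 5.6

**Frozen predictors.** Define epoch lengths and starting times by

$$
\ell_0=\ell,\qquad\ell_j=\ell_{j-1}+\lfloor\ell_{j-1}/\ell\rfloor,\qquad t_0=0,\qquad t_{j+1}=t_j+\ell_j.
$$

Then $1+1/(2\ell)\le\ell_j/\ell_{j-1}\le1+1/\ell$. Epoch $j$ consists of observations $t_j+1,\dots,t_{j+1}$. Put $h_0=1/K$ and, for $j\ge1$,

$$
\bar h_j(y\mid x)=\frac1{\ell_{j-1}}\sum_{t=t_{j-1}}^{t_j-1}A(y\mid x,z_{1:t}),\qquad h_j=\Bigl(1-\frac1N\Bigr)\bar h_j+\frac1{NK}.
$$

The kernel $h_j$ is determined by $z_{1:t_j}$.

**Construction.** Let $\delta=\zeta(N^2K)^{-(r-1)}$. For $t_j\le n\le N$, define

$$
\Lambda_0(z_{1:n})=K^{-n},\qquad\Lambda_j(z_{1:n})=\delta\,\Lambda_{j-1}(z_{1:t_j})\prod_{t=t_j+1}^nh_j(z_t).
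$$

With $u_{j,t}=h_j(z_t)/h_{j-1}(z_t)-1$, expanding the product gives

$$
\Lambda_j(z_{1:n})=\delta\,\Lambda_{j-1}(z_{1:n})\sum_{I\subseteq\{t_j+1,\dots,n\}}\ \prod_{t\in I}u_{j,t}.
$$

Let $\Gamma_j(z_{1:n})$ be the same expression with the sum restricted to $|I|\le r-1$. In particular,

$$
\Gamma_j(z_{1:n})=\Lambda_j(z_{1:n})\qquad\text{if }n-t_j\le r-1.\tag{4}
$$

Define

$$
W(z_{1:n})=\Lambda_0(z_{1:n})+\sum_{j\ge1:\ t_j\le n}\bigl(\Lambda_j(z_{1:n})-\Gamma_j(z_{1:n})\bigr).\tag{5}
$$

**Positivity.** We have $|u_{j,t}|\le NK$. Since $n-t_j\le N-1$, the sum defining $\Gamma_j$ has at most $N^{r-1}$ terms. Hence $|\Gamma_j|\le\zeta\Lambda_{j-1}$, and

$$
(1-\zeta)\sum_{j:\,t_j\le n}\Lambda_j(z_{1:n})\le W(z_{1:n})\le(1+\zeta)\sum_{j:\,t_j\le n}\Lambda_j(z_{1:n}).\tag{6}
$$

**Normalisation.** Append $(x,y)$ to $z_{1:n}$ and sum over $y$. Each $\Lambda_j$ with $t_j\le n$ is multiplied by $h_j(y\mid x)$, so it sums to its previous value. Each $\Gamma_j$ with $t_j\le n$ becomes

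$$
h_{j-1}(y\mid x)\bigl(\Gamma_j(z_{1:n})+u_{j,n+1}H_j\bigr),
$$

where $H_j$ does not depend on $y$. This also sums to its previous value, because

$$
\sum_yh_{j-1}(y\mid x)\,u_{j,n+1}=\sum_y\bigl(h_j(y\mid x)-h_{j-1}(y\mid x)\bigr)=0.
$$

A new term with $t_j=n+1$ vanishes by (4). Thus $\sum_yW(z_{1:n},(x,y))=W(z_{1:n})$. Since $W(\varnothing)=1$, successive ratios of (5) define a predictive rule with likelihood $W$.

**Part (i).** Let $n\le\min(t+r,N)$. Terms of (5) with $t_j>t$ vanish by (4). For $t_j\le t$, the kernels $h_0,\dots,h_j$ are fixed by $z_{1:t}$. Both $\Lambda_j$ and $\Gamma_j$ are then symmetric in $z_{t+1:n}$.

**Part (ii).** Let observation $n$ lie in epoch $j$. Geometric growth of the epochs gives $j\le1+2\ell\log_2n$. By (6), $W\ge\Lambda_j/2$. The loss of $W$ is therefore at most $\log2+j\log(1/\delta)$ plus the loss of using $h_i$ throughout each epoch $i$.

Epoch $0$ contributes redundancy at most $\ell\log K$. By Lemma A.2, each step of epoch $i\ge1$ contributes at most

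$$
\frac1{\ell_{i-1}}\sum_{t=t_{i-1}}^{t_i-1}e_t(A;P,p)+\frac2N.
$$

Sum these bounds, using $e_t\ge0$ and $\ell_i/\ell_{i-1}\le1+1/\ell$. We obtain

$$
R_n(W;P)\le(1+1/\ell)R_n(A;P)+\ell\log K+3+(1+2\ell\log_2n)\log(1/\delta).
$$

Substituting the value of $\delta$ proves (ii).

**Part (iii).** Fix $z_{1:t}$ and let $\Lambda=\sum_{j:\,t_j\le t}\Lambda_j$. The ratio $\Lambda(z_{1:N})/\Lambda(z_{1:t})$ is the law of the remaining labels under the prior that gives $h_j$ weight proportional to $\Lambda_j(z_{1:t})$. By (6),

$$
\frac{W(z_{1:N})}{W(z_{1:t})}\ge\frac{1-\zeta}{1+\zeta}\,\frac{\Lambda(z_{1:N})}{\Lambda(z_{1:t})}.
$$

The total variation distance is thus at most $2\zeta$.

**Part (iv).** At context length $t$, evaluating all the $h_j$ at one example takes at most $t$ values of $A$, and there are $t+1$ examples. Each $\Gamma_j$ involves elementary symmetric polynomials of degree below $r$. Adding one variable at a time computes them in $O((t+1)r)$ operations. All quantities are expressions of polynomial degree in polynomially many rationals, so their bit lengths are polynomial. ∎

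For Corollary 5.6, an $r$-exchangeable rule has $G_r=0$. Theorem 5.4 and $R_N\ge R_r$ give the lower bound. For the upper bound, apply Theorem 5.5 with $\ell=1$ and $\zeta=1/2$ to the rule $A$ of Theorem 5.4. ∎

### B.6 Proof of Theorem 5.7

Use the epochs of B.5 with $\ell=1$, so that $\ell_j=2^j$. Predict uniformly in epoch $0$. For $j\ge1$, put

$$
\delta_j=2^{-j}/K,\qquad h_j=(1-2^{-j})\bar h_j+\delta_j.
$$

At time $t_j$, let $f_j$ be the current posterior predictive kernel of the preceding epoch's model, with $f_1$ uniform. Define

$$
g_j=\frac{f_j-\delta_jh_j}{1-\delta_j}.
$$

During epoch $j$, use Bayes' rule with initial weights $1-\delta_j$ on $g_j$ and $\delta_j$ on $h_j$.

These are valid kernels. Indeed, $f_1=2\delta_1$. If $f_j\ge2\delta_j$, then $g_j$ and $h_j$ are at least $\delta_j$ and sum to one. Hence $f_{j+1}\ge\delta_j=2\delta_{j+1}$.

The old and new models both predict $f_j$ at time $t_j$. Any two consecutive observations are therefore predicted by a single Bayesian model fixed before either is seen. This proves 2-exchangeability.

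Within epoch $j$, the loss exceeds that of $h_j$ by at most $\log(1/\delta_j)$. By Lemma A.2, the redundancy of $h_j$ over that epoch is at most twice that of $A$ over the preceding epoch, plus $2$. Summing over $j\le\log_2n$ and adding $\log K$ for epoch $0$ proves the bound. Each prediction is a linear combination of the uniform kernel and $h_1,\dots,h_j$, with coefficients given by the recursion above. ∎

### B.7 Proof of Theorem 5.8

**Part (i).** By context symmetry, swapping positions $j$ and $j+1$ leaves all other predictions unchanged. It increases the total loss by at most $\kappa_{j-1}$. Realise any permutation by moving the required example leftwards into position $1$, then the next into position $2$, and so on. Positions $j$ and $j+1$ are swapped at most once in each of the first $j$ stages, and never afterwards.

**Part (ii).** Put

$$
\bar A(\cdot\mid x,z_{1:m})=\frac1m\sum_{i<m}A(\cdot\mid x,z_{1:i}).
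$$

For $t<m$, let $S$ be a fair coin. For $t\ge m$, average $\bar A$ over all ordered $m$-tuples of distinct context positions, multiply by $1-\varepsilon$, and add $\varepsilon/2$. This rule is context-symmetric and can be simulated by sampling tuples. Lemma A.2 gives $e_t(S;P,p)\le3\varepsilon$ for $t\ge m$, which proves the redundancy bound.

When one example is added to a context of length $t\ge m$, a fraction $m/(t+1)$ of the tuples contain it. Each prediction therefore changes by at most $m/(t+1)$. For $t<m$ the same bound is trivial. Predictions are at least $\varepsilon/2$, so their logarithms change by at most $2m/(\varepsilon(t+1))$. The effect of a swap is the sum of two such changes. ∎

### B.8 Proof of Proposition 5.9

At a covariate with tag $\omega\in\{0,1\}$, let $V$ assign probability $\tau$ to the label $\omega$, whatever the context. Let $\mathcal I$ be the set of context positions with such a tag. For $i\in\mathcal I$ and $I\subseteq\mathcal I$, put

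$$
u_i=\frac{\mathbf 1\{y_i=\omega_i\}-\tau}{1-\tau},\qquad w_I=\prod_{i\in I}u_i\prod_{i\in\mathcal I\setminus I}(1-u_i).
$$

At a covariate with tag $\bot$, define

$$
V(\cdot\mid x,\text{context})=\sum_{I\subseteq\mathcal I}w_I\,S\bigl(\cdot\mid x,(x_i,\omega_i)_{i\in I}\bigr).
$$

The weights sum to one, and the rule is context-symmetric.

Let $I_0=\{i:y_i=\omega_i\}$. Since $w_{I_0}\ge1$,

$$
\sum_I\bigl|w_I-\mathbf 1\{I=I_0\}\bigr|=\sum_I|w_I|-1\le\Bigl(\frac{1+\tau}{1-\tau}\Bigr)^N-1\le6\tau N\le\frac{\varepsilon^2}2.
$$

Thus $V$ is within $6\tau N$ of the prediction $S_0$ made by $S$ from the examples in $I_0$. Since $S_0\ge\varepsilon/2$, we also have $V\ge(1-\varepsilon)S_0>0$.

Adding an example tagged $\bot$ changes no prediction. Adding any other example replaces a prediction $V$ at tag $\bot$ by $(1-u)V+uV'$, where $V'$ does not depend on the new label. Under the rule's own prediction of that label, $\mathbb Eu=0$. Predictions at the other tags are constant. This proves the martingale property.

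Finally, an example enters $I_0$ with probability $q$, independently of its value. Those examples are therefore i.i.d. from $P$, and collecting $m$ of them takes $m/q$ steps on average. The rule $S_0$ contributes redundancy at most $\log2$ per step before then, and at most $3\varepsilon$ afterwards. Replacing $S_0$ by $V$ adds at most $2\varepsilon$ per step. Steps tagged $0$ or $1$ contribute at most $2qn\log(1/\tau)$ in total. Adding these terms proves the bound. ∎
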